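\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\hn}{\hat\nabla}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cI}{\mathcal I}
\newcommand{\done}{\hfill$\square$}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof}: See Appendix~\ref{#1}.\done\medskip}

\title{Zeroth-Order Stochastic Variance Reduction\\ without a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
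ZO-SVRG is a basic variance reduced method for zeroth-order (gradient-free) nonconvex optimization. Its convergence theorem, due to Liu et al.\ (2018), was proved with a Lyapunov function whose weights solve a backward recursion. This paper gives: a) a short proof that treats ZO-SVRG as ordinary stochastic gradient descent and combines two linear inequalities between two numbers, b) a derivation of the original theorem from this proof, for all admissible step sizes and with the original constants, and c) the rate $O(d/T+1/b)$ for a wider range of parameters. Here $d$ is the dimension, $T$ the number of iterations and $b$ the mini-batch size. The random directions may be shared by the component functions or drawn independently. In one case, a full batch with independent directions, the original statement is false. We give a counterexample and supply the missing term.
\end{abstract}

\section{Introduction}

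Zeroth-order (ZO) methods minimize a function from its values alone. They are used when gradients are hidden, as in attacks on black-box classifiers \cite{zoo}, or need too much memory, as in the fine-tuning of language models \cite{gautam}. Their gradient estimates are noisy, so it is natural to pair them with the stochastic variance reduced gradient (SVRG) method \cite{jz}. Liu et al.\ \cite{liu} did so and named the result ZO-SVRG. Their main theorem bounds the expected squared gradient at its output and leads to the rate $O(d/T+1/b)$.

Their proof has four stages. It bounds the second moment of the search direction in terms of the distance from the iterate to the snapshot, the point where the epoch began. It derives a recursion for that distance. It combines distance and objective in a Lyapunov function with weights $c_k$ and free parameters $\beta_k$. Finally, it solves a backward recursion for the weights to extract a rate. This scheme comes from first-order SVRG, where the variance vanishes at the snapshot. With random directions the variance does not vanish there, which suggests that less is needed.

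\medskip\noindent\textbf{Contributions.}
We analyze ZO-SVRG as stochastic gradient descent (SGD) on a smoothed objective. The proof uses no Lyapunov function, no recursion for the distance and no free parameters. If the components share a direction, the gradient at the snapshot cancels from the search direction. The usual descent inequality for SGD then finishes the proof, for every epoch length. If the directions are independent, one term involving that gradient survives. We absorb it with a short lemma that holds for any run of SGD (Lemma~\ref{lem:persist}).

The outcome is Theorem~\ref{thm:main}, and the rate follows by substitution (Corollary~\ref{cor:rate}). A comparison of constants then gives the theorem of \cite{liu} in its original form (Theorem~\ref{thm:liu}). The weights $c_k$ enter only in that comparison, because the original statement mentions them. The same proof covers the averaged estimator.

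\section{Related work}

Random gradient-free methods for nonconvex problems were analyzed in \cite{ns}, and their stochastic version in \cite{gl}. Our descent inequality is the standard one from \cite{gl}. A recent derivation of the ZO-SGD bound from a general bound for SGD appears in \cite[Appendix~H]{dbouk}. The smoothing identity we use is from \cite{fkm}, and estimates like those of Lemma~\ref{lem:est} are in \cite{gao}. We reprove what we need.

The closest work is \cite{liu}, and we know of no other proof of its theorem. We keep its use of the smoothed objective and its splitting of the search direction into a full-batch estimate and a sampling error. Its Lyapunov function is that of \cite{reddi}. Better rates were later obtained with different estimators \cite{ji,zivr}. Theorem~1 of \cite{ji} still contains a free parameter and a weight of the same kind as $\beta_k$ and $c_k$.

For first-order SVRG there are proofs without such weights. Allen-Zhu and Hazan \cite{azh} bound the total variance of an epoch by cutting it into sub-epochs. Li and Li \cite{ll18,ll22} charge the distance from the snapshot to the squared step lengths. This suits step sizes $\eta$ and epoch lengths $m$ with $\eta Lm=O(\sqrt b)$, where $L$ is the smoothness constant. Once the variance is multiplied by $d$, that condition excludes the parameters of \cite{liu} unless $b=\Omega(d)$. The idea of summing over an epoch and absorbing the variance into the descent belongs to these works. What we add is the cancellation in Proposition~\ref{prop:moment} and the use of Lemma~\ref{lem:persist}, whose constants do not depend on the epoch length.

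\section{Preliminaries}

The problem is to minimize $f(\bx)=\frac1n\sum_{i=1}^n f_i(\bx)$ over $\bx\in\mathbb R^d$, where $f^*=\inf f$ is finite and no convexity is assumed. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For a random vector $X$ we put
\[
|X|=\big(\E\|X\|^2\big)^{1/2}.
\]

\subsection{Assumptions}

The assumptions are those of \cite{liu}.

\medskip\noindent\textbf{A1:} Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

\medskip\noindent\textbf{A2:} For every $\bx$, $\ \frac1n\sum_{i=1}^n\|\nabla f_i(\bx)-\nabla f(\bx)\|^2\le\sigma^2$.

\subsection{ZO gradient estimation}

Fix $\mu>0$. Given directions $\bu_1,\dots,\bu_n$, each uniform on the unit sphere, set
\begin{equation}\label{eq:est}
\hn f_i(\bx)=\frac d\mu\big[f_i(\bx+\mu\bu_i)-f_i(\bx)\big]\bu_i,
\qquad
\hn f(\bx)=\frac1n\sum_{i=1}^n\hn f_i(\bx).
\end{equation}
The directions are \emph{independent} if the $\bu_i$ are i.i.d., and \emph{shared} if $\bu_1=\dots=\bu_n$. The definition in \cite{liu} has independent directions. The proof there bounds $\hn f$ as if the direction were shared, and \cite[Section~2.1]{ji} describes ZO-SVRG with a shared direction. We therefore treat both.

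The smoothed objective is $F(\bx)=\E f(\bx+\mu\bw)$, with $\bw$ uniform in the unit ball. Three noise levels will occur:
\begin{equation}\label{eq:nu}
\tau=dL\mu,\qquad \nu=\sqrt d\,\sigma+\tau,\qquad
\nu_0=\begin{cases}\tau&\text{for shared directions,}\\ \nu/\sqrt n&\text{for independent directions.}\end{cases}
\end{equation}

\section{ZO stochastic variance reduced gradient (ZO-SVRG)}

\subsection{The algorithm}

The inputs are a point $\tilde\bx_0$, the number of epochs $S$, the epoch length $m$, step sizes $\eta_0,\dots,\eta_{m-1}>0$ and a mini-batch size $b\le n$. Put $T=Sm$. Epoch $s=1,\dots,S$ runs as follows.
\begin{enumerate}
\item Set $\bx_0^s=\tilde\bx_{s-1}$. Draw new directions and form $\bz_i^s=\hn f_i(\bx_0^s)$ for $i\in[n]$, with mean $\bar\bz^s$.
\item For $k=0,\dots,m-1$, draw new directions and, independently, a uniform mini-batch $\cI$ of size $b$. Set
\begin{equation}\label{eq:alg}
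\bv_k^s=\frac1b\sum_{i\in\cI}\big(\hn f_i(\bx_k^s)-\bz_i^s\big)+\bar\bz^s,
\qquad \bx_{k+1}^s=\bx_k^s-\eta_k\bv_k^s .
\end{equation}
\item Set $\tilde\bx_s=\bx_m^s$.
\end{enumerate}
The output $\bar\bx$ is uniform among the $T$ points $\bx_k^s$ with $k<m$. Mini-batches are drawn with or without replacement. As in \cite{liu}, $\delta_n=0$ for the full batch ($b=n$, without replacement) and $\delta_n=1$ otherwise. We call the full batch with independent directions the \emph{exceptional case}.

The pseudocode of \cite{liu} does not say when directions are redrawn. Above, the snapshot estimates are kept for the whole epoch and the estimates at the current point are new. This is the reading under which the unbiasedness step in \cite[Appendix~A.4]{liu} is valid, and it is the one recorded in \cite{ji}. Section~\ref{sec:examples} shows that the rate fails under the two natural alternatives.

\subsection{Convergence analysis}

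Assume A1 and A2 from now on. Write $\bg_k^s=\nabla F(\bx_k^s)$ and $\Delta=f(\tilde\bx_0)-f^*+L\mu^2$. The first step is a moment bound in which no distance appears.

\begin{proposition}\label{prop:moment}
The conditional mean of $\bv_k^s$ given all earlier draws is $\bg_k^s$, and
\begin{equation}\label{eq:moment}
|\bv_k^s|^2\le\alpha|\bg_k^s|^2+\kappa|\bg_0^s|^2+N,
\qquad
\alpha=2d+\frac{4d\delta_n}{b},\quad N=2\nu_0^2+\frac{16\delta_n\nu^2}{b}.
\end{equation}
Here $\kappa=0$ for shared directions and $\kappa=2(d-1)\delta_n/b$ for independent directions.
\end{proposition}
\seeapp{app:moment}

When $\kappa=0$, this is the textbook hypothesis for SGD. When $\kappa>0$, we bound $|\bg_0^s|$ using the two sums that occur in the descent inequality anyway:
\[
P_s=\sum_{k=0}^{m-1}\eta_k|\bg_k^s|^2,\qquad Q_s=\sum_{k=0}^{m-1}\eta_k^2|\bv_k^s|^2 .
\]

\begin{lemma}\label{lem:persist}
For $0\le k<m$, $\ |\bg_0^s|^2\le2|\bg_k^s|^2+2L(2P_s+LQ_s)$.
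\end{lemma}
\seeapp{app:persist}

The gradient can shrink only if the iterate moves, and movement is recorded in $P_s$ or $Q_s$. The lemma is a discrete, noisy form of the inequality $\frac{\mathrm d}{\mathrm dt}\|\nabla F\|^2\ge-2L\|\nabla F\|^2$ along gradient flow. With it, \eqref{eq:moment} bounds $\sum_sQ_s$ in terms of $\sum_sP_s$. The descent inequality gives a bound in the other direction, and together they yield the following.

\begin{theorem}\label{thm:main}
Suppose that $\theta:=2\kappa L^2\sum_{k=0}^{m-1}\eta_k^2\le\frac14$, and put $\lambda=\frac{1-2\theta}{1-\theta}\in[\frac23,1]$. Then
\begin{equation}\label{eq:main}
\lambda\sum_{s=1}^S\sum_{k=0}^{m-1}\eta_k\big(1-L(\alpha+2\kappa)\eta_k\big)|\bg_k^s|^2
\le\Delta+\frac23LNS\sum_{k=0}^{m-1}\eta_k^2 .
\end{equation}
\end{theorem}
\seeapp{app:main}

\begin{corollary}\label{cor:rate}
Let $\eta_k=\rho/(Ld)$ with $0<\rho\le1/20$. If $\kappa>0$, suppose also that $m\le bd/(16\rho^2)$. Then
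\begin{equation}\label{eq:rate}
\E\|\nabla f(\bar\bx)\|^2\le\frac{6Ld\Delta}{\rho T}+\frac{4\rho N}{d}+2L^2\mu^2 .
\end{equation}
For $\mu\le1/\sqrt T$ this is $O(d/T+\delta_n/b)$, or $O(d/T+1/n)$ in the exceptional case. The hidden constant depends only on $L$, $\sigma$, $\rho$ and $f(\tilde\bx_0)-f^*$.
\end{corollary}
\seeapp{app:rate}

This contains Corollary~1 of \cite{liu}. Table~\ref{tab} compares the parameter ranges.

\begin{table}[htb]
\centering
\caption{Parameters giving the rate $O(d/T+1/b)$ with step size $\rho/(Ld)$.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Analysis & $\rho$ & Epoch length $m$ & Smoothing $\mu$\\ \hline
\cite[Corollary 1]{liu} and its proof & $<1/518$ & $\lceil d/(31\rho)\rceil$ & $1/\sqrt{dT}$\\ \hline
Corollary~\ref{cor:rate}, independent directions & $\le1/20$ & $\le bd/(16\rho^2)$ & $\le1/\sqrt T$\\ \hline
Corollary~\ref{cor:rate}, shared directions & $\le1/20$ & arbitrary & $\le1/\sqrt T$\\ \hline
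\end{tabular}
\end{table}

\subsection{The original bound}

To state the theorem of \cite{liu} compactly, put
\[
A=\frac{6(4d+1)L^2\delta_n}{b},\qquad B=4d+\frac{72d\delta_n}{b},\qquad
C=\Big(1+\frac{6\delta_n}{b}\Big)\tau^2+\frac{72d\sigma^2\delta_n}{b}.
\]
Given $\beta_0,\dots,\beta_{m-1}>0$, set $c_m=0$ and, for $0\le k<m$,
\begin{align}
c_k&=(1+\beta_k\eta_k)c_{k+1}+\big(\tfrac L2+c_{k+1}\big)A\eta_k^2,\label{eq:c}\\
\gamma_k&=\tfrac12\big(1-\tfrac{c_{k+1}}{\beta_k}\big)\eta_k-\big(\tfrac L2+c_{k+1}\big)B\eta_k^2,\label{eq:gamma}\\
\chi_k&=\tfrac14\big(1-\tfrac{c_{k+1}}{\beta_k}\big)\tau^2\eta_k+\big(\tfrac L2+c_{k+1}\big)C\eta_k^2.\label{eq:chi}
\end{align}

\begin{theorem}[Theorem 1 of Liu et al.]\label{thm:liu}
Suppose that $\bar\gamma:=\min_k\gamma_k>0$. Outside the exceptional case,
\begin{equation}\label{eq:liu}
\E\|\nabla f(\bar\bx)\|^2\le
\frac{f(\tilde\bx_0)-f^*}{T\bar\gamma}+\frac{L\mu^2}{T\bar\gamma}+\frac{S\sum_{k=0}^{m-1}\chi_k}{T\bar\gamma}.
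\end{equation}
In the exceptional case, \eqref{eq:liu} holds after $12Ld\sigma^2\eta_k^2/n$ is added to each $\chi_k$.
\end{theorem}
\seeapp{app:liu}

The statement in \cite{liu} makes no exception, but Section~\ref{sec:examples} shows that one is necessary.

\section{Acceleration by averaging directions}

The variant ZO-SVRG-Ave of \cite{liu} replaces \eqref{eq:est} by the mean of $q$ independent copies. In our proof this only changes the dimension to the effective dimension $d_q=1+(d-1)/q$.

\begin{corollary}[Theorem 2 of Liu et al.]\label{cor:avg}
For ZO-SVRG-Ave, Theorem~\ref{thm:liu} holds with
\begin{gather*}
A=\frac{6(4d+5q)L^2\delta_n}{bq},\qquad B=\frac{(4b+72\delta_n)(q+d)}{bq},\\
C=\frac{(b+6\delta_n)(q+1)\tau^2+72(q+d)\sigma^2\delta_n}{bq},
\end{gather*}
and with $d_q$ in place of $d$ in the added term. For the parameters of Corollary~\ref{cor:rate} and $\mu\le1/\sqrt T$, the rate is $O\big(d/T+\delta_n/(b\min\{d,q\})\big)$. In the exceptional case, $\delta_n$ is replaced by $1$ in this rate.
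\end{corollary}
\seeapp{app:avg}

\section{Counterexamples}\label{sec:examples}

In all three examples $f(\bx)=\frac12\|\bx\|^2$, each $f_i-f$ is linear, and the step size is a constant $\eta$. Thus $L=1$, $\nabla F(\bx)=\bx$ and
\[
\hn f_i(\bx)=d\,\bu_i\bu_i^\top\nabla f_i(\bx)+\tfrac12d\mu\,\bu_i .
\]
The first term is even in $\bu_i$ and the second is odd, so they are uncorrelated. By \eqref{eq:U} below, $\hn f_i(\bx)$ has variance at least $(d-1)\|\nabla f_i(\bx)\|^2$.

\paragraph{The exceptional case.}
Take $d=n=b=2$, the full batch and independent directions. Let $f_{1,2}(\bx)=\frac12\|\bx\|^2\pm\langle\ba,\bx\rangle$ with $\|\ba\|=1$, and let $\tilde\bx_0=\mathbf 0$, $\eta<1/8$ and $T\ge2$. Then $c_k=0$ and $\gamma_k>0$, and the right side of \eqref{eq:liu} is $O(\mu^2)$ uniformly in $T$. However, at any point $\bx$ the search direction has conditional variance at least $\frac14(\|\bx+\ba\|^2+\|\bx-\ba\|^2)\ge\frac12$. Every iterate after the first therefore has second moment at least $\eta^2/2$, so $\E\|\nabla f(\bar\bx)\|^2\ge\eta^2/4$. Hence \eqref{eq:liu} fails for small $\mu$, and the rate $O(d/T)$ fails too. The cause is the step in \cite[Appendix~A.3]{liu} that applies a single-direction moment bound to $\hn f$.

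\paragraph{Redrawing the snapshot estimates.}
Take $n=b=1$, $\|\tilde\bx_0\|=1$, the parameters in the first row of Table~\ref{tab}, and $S=1$. The claimed rate is then $O(1)$ as $d\to\infty$. Suppose that $\bz_1^1$ in \eqref{eq:alg} is recomputed with a new direction at each step while $\bar\bz^1$ stays fixed. The search direction has conditional mean $\bx_k^1-\tilde\bx_0+\bar\bz^1$, so
\[
\E[\bx_k^1\mid\bar\bz^1]=\tilde\bx_0-\big(1-(1-\eta)^k\big)\bar\bz^1 .
\]
For $k\ge m/2$ this gives $|\bx_k^1|^2\ge(1-e^{-1/62})^2(d-1)$. Hence $\E\|\nabla f(\bar\bx)\|^2=\Omega(d)$.

\paragraph{Freezing all directions.}
Keep the previous data, but take $S=d\ge2$ and $\delta_n=0$. The claimed rate is now $O(1/d)$. If the snapshot direction is also used at the current point, each epoch moves along a single random line through its snapshot. Then $|\bx_k^s|^2\ge(1-1/d)^s\ge1/4$ for every iterate.

\section{Conclusion}

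The convergence theorem for ZO-SVRG with random directions follows from the analysis of plain SGD. Shared directions need only a moment bound, and independent directions need one more lemma. The original constants are recovered in every case but one, where the original bound is false. We have not treated the separate result of \cite{liu} on the coordinate-wise estimator. That result does rely on a variance that vanishes at the snapshot, and \cite{ji} gives a sharper analysis of it.

\appendix
\section{Supplementary material}

The directions are bounded and there are finitely many steps, so every moment below is finite.

\subsection{ZO gradient estimators and mini-batches}

Put $U_i=d\,\bu_i\bu_i^\top$. Since $\E U_i=I$ and $U_i^2=dU_i$, every fixed vector $\ba$ satisfies
\begin{equation}\label{eq:U}
|U_i\ba|=\sqrt d\,\|\ba\|,\qquad |(U_i-I)\ba|=\sqrt{d-1}\,\|\ba\| .
\end{equation}

\begin{lemma}\label{lem:est}
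The following hold at every point $\bx$.

1) $F$ is $L$-smooth, $F(\tilde\bx_0)-F(\bx)\le\Delta$, and $\|\nabla F(\bx)-\nabla f(\bx)\|\le\tau/(d+1)$.

2) $\E\hn f(\bx)=\nabla F(\bx)$.

3) $\hn f_i(\bx)=U_i\nabla F(\bx)+\be_i$, where $\frac1n\sum_i|\be_i|^2\le\nu^2$.

4) $|\hn f(\bx)|^2\le2d\|\nabla F(\bx)\|^2+2\nu_0^2$.
\end{lemma}

\noindent\textbf{Proof}:
1) We have $\nabla F(\bx)=\E\nabla f(\bx+\mu\bw)$ and $\E\|\bw\|=d/(d+1)$, which give the first and third claims. Since $\E\bw=\mathbf 0$, Taylor's formula shows that $F$ and $f$ differ by at most $L\mu^2/2$. This gives the second.

2) The area of the unit sphere is $d$ times the volume of the unit ball. The divergence theorem therefore gives $\E\nabla f_i(\bx+\mu\bw)=\frac d\mu\E[f_i(\bx+\mu\bu_i)\bu_i]$. The right side equals $\E\hn f_i(\bx)$ because $\E\bu_i=\mathbf 0$. Average over $i$.

3) We omit the argument $\bx$. Taylor's formula gives $\|\hn f_i-U_i\nabla f_i\|\le\tau/2$. By \eqref{eq:U} and part 1, $|U_i(\nabla f-\nabla F)|\le\sqrt d\,\tau/(d+1)\le\tau/2$. Hence
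\begin{equation}\label{eq:e}
\be_i=U_i(\nabla f_i-\nabla f)+\br_i,\qquad|\br_i|\le\tau .
\end{equation}
Now use \eqref{eq:U}, A2 and the triangle inequality for the norm $(\frac1n\sum_i|\cdot|^2)^{1/2}$.

4) For shared directions, the first terms in \eqref{eq:e} sum to zero over $i$. So $|\hn f|\le\sqrt d\,\|\nabla F\|+\tau$, and we square. For independent directions, the variances of the $\hn f_i$ add, and each is at most $|\hn f_i-\nabla F|^2$. Parts 2 and 3 and \eqref{eq:U} then give
\[
|\hn f|^2\le\|\nabla F\|^2+\tfrac1n\big(\sqrt{d-1}\,\|\nabla F\|+\nu\big)^2\le2d\|\nabla F\|^2+2\nu^2/n. \tag*{$\square$}
\]

We also need the standard sampling inequality (see, e.g., \cite{lei}). Let $\by_1,\dots,\by_n$ be fixed vectors with mean $\bar\by$, and put $\by_\cI=\frac1b\sum_{i\in\cI}\by_i$. Then $\E\by_\cI=\bar\by$, and for every vector $\ba$,
\begin{equation}\label{eq:sample}
\E\|\by_\cI-\bar\by\|^2\le\frac{\delta_n}{b}\cdot\frac1n\sum_{i=1}^n\|\by_i-\ba\|^2 .
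\end{equation}
Indeed, the left side vanishes if $\delta_n=0$. Otherwise take $\ba=\bar\by$, which minimizes the right side, and expand the square. Each cross term has mean $0$ with replacement, and mean $-\frac1{n(n-1)}\sum_i\|\by_i-\bar\by\|^2\le0$ without.

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

Drop the superscript $s$ and put $\by_i=\hn f_i(\bx_k)-\bz_i$ for all $i\in[n]$. Then
\[
\bv_k=\hn f(\bx_k)+(\by_\cI-\bar\by).
\]
The second term has mean zero given the earlier draws and the current directions. So $\bv_k$ has conditional mean $\bg_k$ by Lemma~\ref{lem:est}, and the two terms are orthogonal. By part 4 of that lemma and \eqref{eq:sample},
\begin{equation}\label{eq:split}
|\bv_k|^2\le2d|\bg_k|^2+2\nu_0^2+\frac{\delta_n}{b}\cdot\frac1n\sum_i|\by_i-\ba|^2
\end{equation}
for any $\ba$ determined by the earlier draws and the current directions.

Apply part 3 at $\bx_k$ and at $\bx_0$, each time conditioning on the draws that precede the directions used there. With primes marking the snapshot,
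\[
\by_i=U_i\bg_k-U_i'\bg_0+(\be_i-\be_i'),\qquad\frac1n\sum_i|\be_i-\be_i'|^2\le4\nu^2 .
\]
For shared directions, $U_i\bg_k-U_i'\bg_0$ does not depend on $i$. Take it as $\ba$, so that the average in \eqref{eq:split} is at most $4\nu^2$. For independent directions, take $\ba=\bg_k-\bg_0$. By \eqref{eq:U} and the triangle inequality, the average is at most
\[
\big(\sqrt{d-1}\,|\bg_0|+\sqrt{d-1}\,|\bg_k|+2\nu\big)^2\le2(d-1)|\bg_0|^2+4d|\bg_k|^2+16\nu^2 .
\]
In both cases \eqref{eq:moment} follows.\done

\subsection{Proof of Lemma~\ref{lem:persist}}\label{app:persist}

Drop the superscript $s$ and write
\[
\bx_0-\bx_k=\sum_{j<k}\eta_j\bg_j+\sum_{j<k}\eta_j(\bv_j-\bg_j).
\]
The terms of the last sum are orthogonal and $|\bv_j-\bg_j|\le|\bv_j|$, so that sum has norm at most $\sqrt{Q_s}$. Since $|\bg_k-\bg_0|\le L|\bx_k-\bx_0|$, we obtain
\[
|\bg_k|\ge h_k:=\max\Big\{0,\ |\bg_0|-L\sqrt{Q_s}-L\sum_{j<k}\eta_j|\bg_j|\Big\}.
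\]
Also $0\le h_j-h_{j+1}\le L\eta_j|\bg_j|$, and hence
\[
h_j^2-h_{j+1}^2\le2h_j(h_j-h_{j+1})\le2L\eta_j|\bg_j|^2 .
\]
Summing over $j<k$ gives $h_0^2\le|\bg_k|^2+2LP_s$. Finally, $|\bg_0|^2\le(h_0+L\sqrt{Q_s})^2\le2h_0^2+2L^2Q_s$.\done

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $P=\sum_sP_s$ and $Q=\sum_sQ_s$. Smoothness and unbiasedness give
\[
\E F(\bx_{k+1}^s)\le\E F(\bx_k^s)-\eta_k|\bg_k^s|^2+\tfrac L2\eta_k^2|\bv_k^s|^2 .
\]
Summing over all $T$ steps yields the descent inequality
\begin{equation}\label{eq:first}
P\le\Delta+\tfrac L2Q .
\end{equation}
Next insert Lemma~\ref{lem:persist} into \eqref{eq:moment}, multiply by $L\eta_k^2$ and sum:
\begin{equation}\label{eq:second}
LQ\le LR+\theta(2P+LQ),\qquad R:=\sum_{s,k}\eta_k^2\big((\alpha+2\kappa)|\bg_k^s|^2+N\big).
\end{equation}
(If $\kappa=0$, the lemma is not needed.) Eliminating $Q$ from \eqref{eq:first} and \eqref{eq:second} gives
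\[
\lambda P\le\Delta+\frac{LR}{2(1-\theta)}\le\Delta+\tfrac23LR .
\]
Since $\frac23\le\lambda$, this implies \eqref{eq:main}.\done

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

Let $\eta=\rho/(Ld)$. Since $\alpha+2\kappa\le10d$, we have $L(\alpha+2\kappa)\eta\le\frac12$. Either $\theta=0$ or $\theta\le4\rho^2m/(bd)\le\frac14$. So \eqref{eq:main} gives
\[
\E\|\nabla F(\bar\bx)\|^2\le\frac{3\Delta}{\eta T}+2L\eta N .
\]
By Lemma~\ref{lem:est}, $\|\nabla f\|^2\le2\|\nabla F\|^2+2L^2\mu^2$, and \eqref{eq:rate} follows. For the rate, use $\nu^2\le2d\sigma^2+2\tau^2$, $\tau^2/d\le dL^2/T$ and $b\le n$.\done

\subsection{Proof of Theorem~\ref{thm:liu}}\label{app:liu}

It remains only to compare numbers. About $A$, $B$ and $C$ we use just
\begin{equation}\label{eq:ABC}
A\ge\frac{24dL^2\delta_n}{b},\qquad B\ge4d+\frac{72d\delta_n}{b},\qquad C\ge\tau^2+\frac{72d\sigma^2\delta_n}{b}.
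\end{equation}

\emph{Theorem~\ref{thm:main} applies.} This is clear if $\kappa=0$, so let $\delta_n=1$. Put $t_k=16dL^2\eta_k^2/b$, so that $\theta\le\frac14\sum_kt_k$. Put $p_k=1+2c_k/L\ge1$ and write $p=p_{k+1}$. The condition $\gamma_k>0$ forces $\beta_k>c_{k+1}$ and $LB\eta_kp<1$. The latter gives $t_kp\le\frac29L\eta_k\le\frac1{18}$. Thus $\frac12L\eta_k$ and $A\eta_k^2$ are both at least $\frac32t_k$, and \eqref{eq:c} yields
\[
p_k\ge p+\tfrac12L\eta_k(p-1)^2+A\eta_k^2p\ge p\big(1+\tfrac98t_kp\big)\ge\frac{p}{1-t_kp}.
\]
Here we used $(p-1)^2+p\ge\frac34p^2$ and then $t_kp\le\frac19$. Therefore $t_k\le1/p_{k+1}-1/p_k$. Summing gives $\sum_kt_k\le1$, so $\theta\le\frac14$.

\medskip
\emph{Its conclusion implies \eqref{eq:liu}.} Part 1 of Lemma~\ref{lem:est} gives
\[
\|\nabla f\|^2\le2\lambda\|\nabla F\|^2+\tfrac12\tau^2 .
\]
For $d\ge2$ this follows from $(x+y)^2\le\frac43x^2+4y^2$. For $d=1$ we have $\kappa=0$ and $\lambda=1$, and it follows from $(x+y)^2\le2x^2+2y^2$. Moreover $2\gamma_k\le\eta_k(1-L(\alpha+2\kappa)\eta_k)$, because $c_{k+1}\ge0$ and $B\ge\alpha+2\kappa$. Hence \eqref{eq:main} gives
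\[
T\bar\gamma\,\E\|\nabla f(\bar\bx)\|^2\le\sum_{s,k}\gamma_k\E\|\nabla f(\bx_k^s)\|^2
\le\Delta+S\sum_k\big(\tfrac12\tau^2\gamma_k+\tfrac23LN\eta_k^2\big).
\]
On the other hand, \eqref{eq:gamma}, \eqref{eq:chi}, \eqref{eq:ABC} and $\nu^2\le3d\sigma^2+\frac32\tau^2$ give
\[
\chi_k-\tfrac12\tau^2\gamma_k=\big(\tfrac L2+c_{k+1}\big)\big(C+\tfrac12B\tau^2\big)\eta_k^2
\ge\tfrac23L\Big(\tfrac94\tau^2+\frac{18\delta_n\nu^2}{b}\Big)\eta_k^2 .
\]
Outside the exceptional case, $N\le2\tau^2+18\delta_n\nu^2/b$ because $b\le n$. This proves \eqref{eq:liu}. In the exceptional case, $\nu^2\le9d\sigma^2+\frac98\tau^2$ gives $N=2\nu^2/n\le\frac94\tau^2+18d\sigma^2/n$. The excess over $\chi_k$ is then at most $12Ld\sigma^2\eta_k^2/n$.\done

\subsection{Proof of Corollary~\ref{cor:avg}}\label{app:avg}

Let $U_i$ be the mean of the $q$ matrices $d\,\bu\bu^\top$ used for $f_i$. Averaging divides the variance by $q$, so \eqref{eq:U} holds with $d_q\in[1,d]$ in place of $d$. The mean of the estimator and the bound $\tau/2$ on its Taylor remainder are unchanged. The proofs of Lemma~\ref{lem:est}, Proposition~\ref{prop:moment} and Theorem~\ref{thm:main} therefore apply with the same $\tau$ and with
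\[
\nu=\sqrt{d_q}\,\sigma+\tau,\qquad\alpha=2d_q+\frac{4d_q\delta_n}{b},\qquad
\kappa=0\ \text{ or }\ \frac{2(d_q-1)\delta_n}{b}.
\]
Since $d_q\le1+d/q$, the new $A$, $B$ and $C$ satisfy \eqref{eq:ABC} with $d_q$ in place of $d$. So Appendix~\ref{app:liu} applies with $t_k=16d_qL^2\eta_k^2/b$. Since $d_q\le d$, the bound \eqref{eq:rate} also holds with the new $N$. The rate follows from $d_q/d\le2/\min\{d,q\}$.\done

\end{document}
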